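\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Gc}{\mathcal G}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Yc}{\mathcal Y}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\Wc}{\mathcal W}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Rb}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}
\newcommand{\gap}{\mathrm{gap}}

\title{A Short Proof of the Generalization--Expressivity Bound\\
for Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Geerts, Kim and Wang bound the generalization gap of a graph classifier
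by the Wasserstein $k$-variance of any more expressive graph encoder. Their
proof rests on an optimal transport margin bound and on
Kantorovich--Rubinstein duality. We prove their theorem, with its hypotheses
and constants unchanged, in a few lines that use neither. The theorem fixes
the classifier before the sample is drawn, so a binomial tail estimate
suffices. We then consider the stronger reading in which one event must cover
all predictors. That reading is false: it can fail by an amount of order
$\sqrt{K/m}$, for $K$ classes and $m$ samples. With a correction of this
order, we prove the bound simultaneously for all predictors, all margins and
all encoders below a given bounding encoder. This proof is also elementary.
\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) are often studied through a combinatorial
invariant, such as the Weisfeiler--Leman color histogram, that separates
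every pair of graphs the network can separate. The main theorem of
\citet[Theorem~5.1]{li} turns this comparison of \emph{expressivity} into a
statement about \emph{generalization}. It bounds the generalization gap by a
transport term, computed from the invariant, plus a confidence term.

The published proof has three ingredients: a factorization of the network
through the invariant, a contraction inequality for the Wasserstein distance
proved by duality, and the margin bound of \citet{chuang}. The last one
carries the probabilistic work. It controls a supremum over predictors by
means of a ghost sample and another use of duality. We ask:
(i)~\emph{How much of this does the theorem need?}
(ii)~\emph{What does it take to cover a classifier chosen from the data?}

\medskip\noindent\textbf{Present work.}
Our answers are as follows.
\begin{itemize}
\item We prove the theorem of \citet{li} from first principles by counting
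misclassified samples (Theorem~\ref{thm:main}). The proof involves no
surrogate loss, supremum, ghost sample or optimal transport.
\item We show that the quantifier over predictors cannot be moved inside the
probability (Proposition~\ref{prop:counter}). No proof, however elaborate,
can give that stronger statement.
\item We prove a simultaneous version with the same transport and confidence
terms and an explicit correction of optimal order
(Theorem~\ref{thm:uniform}). It allows the encoder and the margin, as well as
the predictor, to depend on the sample.
\end{itemize}

\section{Related work}

The $k$-variance is due to \citet{solomon}, and its use in margin bounds to
\citet{chuang}. The only earlier proof of Theorem~\ref{thm:main} that we know
is the reduction to that work by \citet{li}. The estimate we use instead is
that of \citet{hoeffding}, and applying it to a single hypothesis is textbook
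material \citep[Chapter~2]{mohri}. Our contribution on this point is the
observation that it yields the whole theorem.

For the simultaneous version, we take from \citet{chuang} the idea of
comparing a sample with a ghost sample in Wasserstein distance, class by
class. A related bound for a fixed Lipschitz constant appears in
\citet[Appendix~C.3]{loukas}. The closest recent work is the transductive
bound of \citet{park}, which already has a class-imbalance term analogous to
our $\tau$. The ramp loss is standard \citep{kp}, and rescaling within a
star-shaped class is familiar from local Rademacher complexities \citep{bbm}.
Uniformity over margins is usually obtained by a union bound over scales, at
the price of an iterated logarithm \citep{kp,mohri}.
Lemma~\ref{lem:dev}(b) avoids this price.

\section{Preliminaries}

\paragraph{Graph encoders.}
An encoder $\phi:\Gc\to\Zc_\phi$ sends graphs to points of a separable metric
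space, for instance a subset of $\Rb^k$. We write $\lambda\sqsubseteq\phi$ if
$\lambda(G)=\lambda(G')$ implies $\phi(G)=\phi(G')$. This says exactly that
$f(\lambda(G)):=\phi(G)$ is well defined, so that $\phi=f\circ\lambda$. We
take $\Zc_\lambda$ to be the image of $\lambda$; extending $f$ beyond it can
only increase the Lipschitz constant $\Lip(f)\in[0,\infty]$. Encoders and
predictors are assumed measurable.

\paragraph{Wasserstein distance.}
For distributions $\alpha,\beta$ on a metric space $(\Zc,d)$, let
$\Wc_1(\alpha,\beta)$ be the infimum of $\E\,d(z,z')$ over couplings $(z,z')$
of $\alpha$ and $\beta$. We write $\alpha g:=\int g\,\mathrm d\alpha$ and
$x_+:=\max\{x,0\}$. If $\hat\nu,\hat\nu'$ are the empirical distributions of
two independent i.i.d.\ samples of size $n\ge1$ from $\nu$, the
\emph{$n$-variance} of $\nu$ is
\[
V_n(\nu):=\E\,\Wc_1(\hat\nu,\hat\nu').
\]

\paragraph{Bounded differences.}
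Let $F$ be a function of $n$ independent variables that changes by at most
$1/n$ when one variable is changed. Then, for $t>0$,
\begin{equation}\label{eq:bd}
\Pb(F>\E F+t)\le e^{-2nt^2}
\qquad\text{and}\qquad
\Var F\le\frac1{4n};
\end{equation}
see \citet{mcdiarmid} and \citet[Theorem~6.2 and Corollary~3.2]{blm}. This is
the only result we quote. The proof of Theorem~\ref{thm:main} does not use it.

\section{Bounding Encoders: Key Properties}\label{sec:enc}

This section serves only the simultaneous version, and a reader interested in
Theorem~\ref{thm:main} may skip it. The loss of any classifier built on an
encoder $\phi$ with $\lambda\sqsubseteq\phi$ is, on each class, a function on
the one space $\Zc_\lambda$. We therefore control all bounded Lipschitz
functions on that space at once.

\begin{lemma}\label{lem:dev}
Let $\hat\nu$ be the empirical distribution of $n\ge1$ independent draws from
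a distribution $\nu$ on $\Zc_\lambda$, and suppose $V:=V_n(\nu)<\infty$. For
$\ell\ge0$ put
\[
D(\ell):=\sup\{\nu g-\hat\nu g\;:\;g:\Zc_\lambda\to[0,1],\ \Lip(g)\le\ell\}.
\]
Then
\[
\text{\textup{(a)}}\quad \E\bigl[D(\ell)-\ell V\bigr]\le0
\ \text{ for each }\ell,
\qquad\qquad
\text{\textup{(b)}}\quad
\E\sup_{\ell\ge0}\bigl[D(\ell)-\ell V\bigr]\le\frac2{\sqrt n}.
\]
\end{lemma}

In words, choosing the Lipschitz constant after seeing the sample costs at
most $2/\sqrt n$, whatever the geometry of $\Zc_\lambda$. The proof is in
Appendix~\ref{app:enc}.

\section{Generalization Analysis}\label{sec:gen}

Let $\Yc=\{1,\dots,K\}$ with $K\ge2$, let $\mu$ be a distribution on
$\Gc\times\Yc$, and let $\Sc=((G_i,y_i))_{i=1}^m$ be a sample. A predictor
$\psi:\Zc_\phi\to\Rb^K$ has margin
$\rho_\psi(z,y):=\psi_y(z)-\max_{y'\ne y}\psi_{y'}(z)$. For $\gamma>0$ set
\[
R:=\Pb_{(G,y)\sim\mu}\bigl(\rho_\psi(\phi(G),y)\le0\bigr),\qquad
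\hat R_\gamma:=\frac1m\sum_{i=1}^m
\one\bigl[\rho_\psi(\phi(G_i),y_i)\le\gamma\bigr],\qquad
\gap:=R-\hat R_\gamma .
\]
Class $c$ has probability $p_c$ and conditional graph distribution $\mu_c$,
and it occurs $m_c$ times in $\Sc$. Classes with $p_c=0$ are left out of all
sums. Given $\phi=f\circ\lambda$ and $\delta\in(0,1)$, let
$\nu_c:=\lambda_\sharp(\mu_c)$ be the law of $\lambda(G)$ for $G\sim\mu_c$,
and put
\[
L_c:=\frac{\Lip(\rho_\psi(\cdot,c))\,\Lip(f)}{\gamma},\qquad
\eps:=\sqrt{\frac{\log(1/\delta)}{2m}} .
\]
For an unobserved class, $V_0(\nu_c)$ may be given any value in $[0,\infty]$.
A product with an infinite factor is read as $+\infty$.\footnote{Any
nonnegative value of $0\cdot\infty$ would do for Theorem~\ref{thm:main}. Also,
\citet{li} print the class-wise empirical distributions without the factor
$1/m_c$. Omitting that factor multiplies $V_{m_c}$ by $m_c$, and
Theorems~\ref{thm:main} and~\ref{thm:uniform} and
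Proposition~\ref{prop:counter} remain true.}

\subsection{Generalization bound}

Here is the main theorem, with its quantifiers in their original order.

\begin{theorem}[{\citealp[Theorem~5.1]{li}}]\label{thm:main}
Let $\gamma>0$, and let $\lambda\sqsubseteq\phi$ be graph encoders with
$\phi=f\circ\lambda$. For each distribution $\mu$, each predictor $\psi$ and
each $\delta\in(0,1)$, a sample $\Sc\sim\mu^m$ satisfies, with probability at
least $1-\delta$,
\begin{equation}\label{eq:main}
\gap\;\le\;\sum_c p_c\,L_c\,V_{m_c}(\nu_c)+\eps .\tag{$\dagger$}
\end{equation}
\end{theorem}

\begin{proof}
The indicators $X_i:=\one[\rho_\psi(\phi(G_i),y_i)\le0]$ are independent with
mean $R$. Their average is at most $\hat R_\gamma$, so
$m\cdot\gap\le\sum_i(R-X_i)$. The function
\[
h(t):=\log\E\,e^{t(R-X_1)}=tR+\log(1-R+Re^{-t})
\]
has $h(0)=h'(0)=0$ and $h''(t)=u(1-u)\le\frac14$, where
$u=Re^{-t}/(1-R+Re^{-t})$. Hence $h(t)\le t^2/8$, and Markov's inequality
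with $t=4\eps$ gives
\[
\Pb(\gap>\eps)\le e^{m(h(t)-t\eps)}\le e^{-2m\eps^2}=\delta .
\]
The sum in \eqref{eq:main} is nonnegative for every sample, so
\eqref{eq:main} holds whenever $\gap\le\eps$.
\end{proof}

\subsection{Classifiers chosen from the sample}

The proof shows that a fixed classifier needs no transport term. That term
matters when the classifier is trained on $\Sc$, and for this one wants a
single event on which the bound holds for all classifiers.
Section~\ref{sec:case} shows that \eqref{eq:main} must then be corrected. The
correction involves the \emph{class imbalance}
\[
\tau:=\sum_c\Bigl(p_c-\frac{m_c}m\Bigr)_+
=\frac12\sum_c\Bigl|p_c-\frac{m_c}m\Bigr| .
\]

\begin{theorem}\label{thm:uniform}
Fix an encoder $\lambda$, a distribution $\mu$ and $\delta\in(0,1)$. Each of
the following holds with probability at least $1-\delta$ over $\Sc\sim\mu^m$,
even conditionally on the labels $y_1,\dots,y_m$.
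\begin{enumerate}
\item[\textup{(a)}] For numbers $\ell_1,\dots,\ell_K\ge0$ fixed in advance,
all $(\gamma,\phi,\psi)$ with $\lambda\sqsubseteq\phi$ and $L_c\le\ell_c$ for
every $c$ satisfy
\[
\gap\le\sum_c p_c\,\ell_c\,V_{m_c}(\nu_c)+\eps+\tau .
\]
\item[\textup{(b)}] All $(\gamma,\phi,\psi)$ with $\lambda\sqsubseteq\phi$
satisfy
\[
\gap\le\sum_c p_c\,L_c\,V_{m_c}(\nu_c)+\eps+\tau+2\sqrt{K/m}.
\]
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:gen}, combines Lemma~\ref{lem:dev} with one
application of \eqref{eq:bd}. It gives class $c$ the weight
$\min\{p_c,m_c/m\}$. Being at most $p_c$, this weight produces the transport
term of \eqref{eq:main}. Being at most $m_c/m$, it produces the confidence
term $\eps$. The weight left over is $\tau$.

\paragraph{Remarks.}
For a stratified sample, where $m_c=mp_c$, we have $\tau=0$, and part~(a)
needs no correction. For an i.i.d.\ sample,
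$\E\tau\le\frac12\sum_c\sqrt{p_c/m}\le\frac12\sqrt{K/m}$. The entire
correction in part~(b) therefore has mean at most $\frac52\sqrt{K/m}$.

\section{Case Study}\label{sec:case}

The transport term measures variation within classes, but a learner can also
overfit the class frequencies. To isolate this effect, let $K=2N$ and name
the classes $(j,s)$, with $1\le j\le N$ and $s\in\{+,-\}$. Let $P_j$ be the
path on $j$ vertices, and let $\mu$ be uniform on the $K$ pairs
$(P_j,(j,s))$. Let $\lambda=\phi$ count vertices, so that $f$ is the
identity. Each $\nu_c$ is a point mass. Hence, once all classes are observed,
the right side of \eqref{eq:main} equals $\eps$ for every Lipschitz predictor.

\begin{proposition}\label{prop:counter}
In this example let $\gamma>0$ and $m\ge K$. With probability at least
$1-e^{-K/72}-Ke^{-m/K}$, all classes are observed and some predictor with
$2\gamma$-Lipschitz coordinates has $\gap\ge\frac1{12}\sqrt{K/m}$.
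\end{proposition}

The predictor takes a majority vote on each path; see
Appendix~\ref{app:case}. It violates \eqref{eq:main} as soon as
$K>72\log(1/\delta)$. For instance, with $\delta=0.1$, $K=200$ and any
$m\ge10^4$, some predictor violates \eqref{eq:main} with probability above
$0.93$. So the order of quantifiers in Theorem~\ref{thm:main} is necessary,
and the order $\sqrt{K/m}$ of the correction in Theorem~\ref{thm:uniform}
cannot be improved in general.

The example applies equally to Theorem~2 of \citet{chuang}, if that theorem
is read as simultaneous over predictors under i.i.d.\ sampling. Their proof
sketch treats the class sizes and a common Lipschitz bound as given, which is
the situation of Theorem~\ref{thm:uniform}(a).

\section{Conclusion and limitations}

The bound of \citet{li} follows in full from a binomial tail estimate. Its
simultaneous form is false, and becomes true after a correction of order
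$\sqrt{K/m}$. The corrected form supports the intended use of the bound: a
fixed combinatorial invariant controls the generalization of every trained
network that it bounds in distinguishing power.

Theorem~\ref{thm:uniform} still requires $\lambda$ to be chosen independently
of the sample, and we have not optimized the constants $2$ and $\frac1{12}$.
We do not treat the separation bound or the sample-based estimate that
accompany the main theorem in \citet{li}.

\appendix

\section{Proofs of Section~\ref{sec:enc}}\label{app:enc}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Let $H:=\sup_{\ell\ge0}[D(\ell)-\ell V]$. Since $D(0)=0$ and $D\le1$, we have
$0\le H\le1$. Both $D(\ell)$ and $H$ are suprema of continuous functions of
the sample, so they are measurable. Both change by at most $1/n$ when one
sample point is changed, because every $\hat\nu g$ does.

(a) Let $\hat\nu'$ be an independent copy of $\hat\nu$, and put
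$U:=\E[\Wc_1(\hat\nu,\hat\nu')\mid\hat\nu]$, so that $\E U=V$. If
$\Lip(g)\le\ell$, integrating $g(z')-g(z)\le\ell\,d(z,z')$ against couplings
of $\hat\nu$ and $\hat\nu'$ gives
$\hat\nu'g-\hat\nu g\le\ell\,\Wc_1(\hat\nu,\hat\nu')$. Averaging over
$\hat\nu'$ and then taking the supremum over $g$, we obtain
\begin{equation}\label{eq:DU}
D(\ell)\le\ell U\qquad\text{for all }\ell\ge0 .
\end{equation}
Taking expectations proves (a).

(b) Put $\sigma:=1/(2\sqrt n)$ and $b:=\E(U-V)_+=\E(V-U)_+$. If $b=0$, then
$H=0$ almost surely by \eqref{eq:DU}. Otherwise let
\[
\ell_0:=2\sigma/b,\qquad Y:=\bigl(\ell_0V-D(\ell_0)\bigr)_+ .
\]
By \eqref{eq:DU}, $\E Y\ge\ell_0b=2\sigma$. By \eqref{eq:bd}, both $Y$ and
$H$ have variance at most $\sigma^2$. Chebyshev's inequality thus gives
$\Pb(Y=0)\le\frac14$.

Suppose $Y>0$. For $\ell\ge\ell_0$, replacing $g$ by $(\ell_0/\ell)g$ shows
that $D(\ell)\le(\ell/\ell_0)D(\ell_0)\le\ell V$. For $\ell\le\ell_0$,
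\eqref{eq:DU} gives $D(\ell)-\ell V\le\ell_0(U-V)_+$. So
$H\le\ell_0(U-V)_+$ when $Y>0$, and in all cases
\[
H\le\ell_0(U-V)_+ +\one[Y=0]\,\E H+|H-\E H| .
\]
Taking expectations gives $\E H\le2\sigma+\frac14\E H+\sigma$. Hence
$\E H\le4\sigma=2/\sqrt n$.
\end{proof}

\section{Proofs of Section~\ref{sec:gen}}\label{app:gen}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Condition on the labels, so that the graphs $G_i\sim\mu_{y_i}$ are
independent. Below, $c$ ranges over the observed classes. We may assume that
each $V^c:=V_{m_c}(\nu_c)$ is finite and consider only classifiers with each
$L_c$ finite, since otherwise the bound is $+\infty$. Let $\hat\nu_c$ be the
empirical distribution of the points $\lambda(G_i)$ with $y_i=c$, and let
$D_c$ be the corresponding function from Lemma~\ref{lem:dev}. Put
$q_c:=\min\{p_c,m_c/m\}$, so that $\sum_cq_c=1-\tau$.

Given $(\gamma,\phi,\psi)$, the ramp loss
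\[
g_c(z):=\min\bigl\{1,\bigl(1-\rho_\psi(f(z),c)/\gamma\bigr)_+\bigr\}
\]
is $L_c$-Lipschitz on $\Zc_\lambda$ and lies between
$\one[\rho_\psi(f(z),c)\le0]$ and $\one[\rho_\psi(f(z),c)\le\gamma]$. Lowering
the class weights from $p_c$ to $q_c$, and dropping unobserved classes,
removes total weight $\tau$. Therefore $R\le\tau+\sum_cq_c\,\nu_cg_c$. Also
$\hat R_\gamma\ge\sum_cq_c\,\hat\nu_cg_c$, because $q_c\le m_c/m$. Hence
\begin{equation}\label{eq:det}
\gap\le\tau+\sum_cq_c\,D_c(L_c).
\end{equation}

Let $H_c:=D_c(\ell_c)-\ell_cV^c$ for part~(a), and
$H_c:=\sup_{\ell\ge0}[D_c(\ell)-\ell V^c]$ for part~(b). The variable
$F:=\sum_cq_cH_c$ does not depend on $(\gamma,\phi,\psi)$. Changing one graph
of class $c$ changes $F$ by at most $q_c/m_c\le1/m$. By \eqref{eq:bd}, the
event $F\le\E F+\eps$ has probability at least $1-\delta$.

In part~(a), $D_c$ is nondecreasing and $q_c\le p_c$, so \eqref{eq:det} gives
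$\gap\le\tau+\sum_cp_c\ell_cV^c+F$. Moreover $\E F\le0$ by
Lemma~\ref{lem:dev}(a).

In part~(b), \eqref{eq:det} gives $\gap\le\tau+\sum_cp_cL_cV^c+F$. By
Lemma~\ref{lem:dev}(b) and the Cauchy--Schwarz inequality,
\[
\E F\le\sum_c\frac{m_c}m\cdot\frac2{\sqrt{m_c}}
=\frac2m\sum_c\sqrt{m_c}\le2\sqrt{K/m}.
\]
Unobserved classes add only nonnegative terms to the claimed bounds.
Averaging over the labels gives the unconditional statements.
\end{proof}

\section{Proofs of Section~\ref{sec:case}}\label{app:case}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $B_j:=m_{(j,+)}-m_{(j,-)}$, and let $s_j$ be its sign, with $s_j=+$ in
case of a tie. Define
\[
\psi_{(j,s)}(z):=2\gamma\,\one[s=s_j]\,(1-|z-j|)_+ .
\]
The margin on $(P_j,(j,s))$ is $2\gamma$ if $s=s_j$ and $-2\gamma$ otherwise.
Thus $R=\frac12$ and
$\hat R_\gamma=\frac1m\sum_j\min\{m_{(j,+)},m_{(j,-)}\}$, so that
\[
\gap=\frac1{2m}\sum_{j=1}^N|B_j| .
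\]
Each $B_j$ is a sum of $m$ independent symmetric variables with values in
$\{-1,0,1\}$, each nonzero with probability $1/N$. With $r:=m/N\ge1$, this
gives $\E B_j^2=r$ and $\E B_j^4\le r+3r^2\le4r^2$. By H\"older's inequality,
\[
\E|B_j|\ge\frac{(\E B_j^2)^{3/2}}{(\E B_j^4)^{1/2}}\ge\frac{\sqrt r}2,
\qquad\text{so}\qquad
\E\,\gap\ge\frac14\sqrt{N/m}\ge\frac16\sqrt{K/m}.
\]
Changing one sample changes $\frac1{2m}\sum_j|B_j|$ by at most $1/m$.
Applying \eqref{eq:bd} to its negative, with $t=\frac1{12}\sqrt{K/m}$, gives
$\Pb(\gap<t)\le e^{-K/72}$. Finally, some class is unobserved with
probability at most $K(1-1/K)^m\le Ke^{-m/K}$.
\end{proof}

\end{document}
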